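# Extrapolated Mann–Halpern algorithms: strong convergence, with any prescribed subexponential rate under a linear error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hilbert spaces, the Mann algorithm converges linearly under a linear error bound, but without one it may fail to converge strongly. Halpern-type algorithms converge strongly, but under the same error bound their error can be of order $n^{-1/2}$. We show that almost all of this loss is avoidable, even when every coefficient is fixed in advance.

Given a uniformly smooth Banach space and positive integers $\mu_n=o(n)$, we construct an extrapolated Mann–Halpern algorithm that converges strongly to a fixed point of every nonexpansive self-mapping of the space that has one. Under a linear error bound on bounded sets, the distance to the limit after $n$ evaluations is eventually at most $e^{-\mu_n}$. Under a Hölder error bound of exponent $\alpha<1$, it is eventually at most $\mu_n^{-\alpha/(1-\alpha)}$. The algorithm needs no knowledge of the error bound, and the fixed point need not be unique. The mapping is evaluated at auxiliary points, which need not converge. The limit can be placed within any prescribed positive relative tolerance of the Halpern limit, while tolerance zero is impossible in $\ell^2$. In Hilbert spaces the results cover $k$-strict pseudo-contractive mappings with $k$ known.

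**Keywords:** Mann algorithm; Halpern algorithm; Extrapolation; Strong convergence; Error bound; Nonexpansive mapping

## 1 Introduction

Let $X$ be a real Banach space. A mapping $T:X\to X$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. We write $C=\operatorname{Fix}(T)$, always assumed nonempty, and $d(x)=\operatorname{dist}(x,C)$. A self-mapping $S$ of a Hilbert space is $k$-strict pseudo-contractive, where $0\le k<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2\quad\text{for all }x,y.$$
We say that $T$ satisfies an error bound of exponent $\alpha\in(0,1]$ on a set $\mathcal B$ if, for some $\kappa>0$,
$$d(x)\le\kappa\|x-Tx\|^\alpha\qquad(x\in\mathcal B).\tag{1}$$
The bound is called linear when $\alpha=1$.

The Mann algorithm [11] is $x_{n+1}=(1-\psi)x_n+\psi Tx_n$, with $0<\psi<1$. In Hilbert spaces it converges linearly under a linear error bound [3], and polynomially when $\alpha<1$ [4]. Without such an assumption its convergence may be only weak [9].

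To combine speed with strong convergence, Gebregiorgis and Kumam [8] added a Halpern step [10] to the general inertial Mann algorithm of Dong et al. [7]:
$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=x_n+\phi_n(x_n-x_{n-1}),\\ x_{n+1}=\gamma_nv+(1-\gamma_n)\big[(1-\psi_n)y_n+\psi_nTz_n\big].\end{cases}\tag{2}$$
In Hilbert spaces they proved strong convergence to the projection $Pv$ of $v$ onto $C$. Their main conditions are $\gamma_n\to0$, $\sum\gamma_n=\infty$, $0<\inf\psi_n\le\sup\psi_n<1$ and $(\theta_n+\phi_n)\|x_n-x_{n-1}\|=o(\gamma_n)$.

The weak-to-strong principle of Bauschke and Combettes [2], which is based on Haugazeau's method, also leads to $Pv$. Under linear regularity, Pang [12] proved the rate $O(n^{-1/2})$ for Haugazeau's method, together with a lower bound for a model containing it. Barros et al. [1] recently obtained rates for Halpern iterations under Hölder error bounds. Example 1 below shows that inertia in (2) cannot bring the distance to $Pv$ below order $n^{-1/2}$.

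Two natural remedies do not settle the matter. Appending Mann steps to a Halpern iterate makes $d(x_n)$ small, which is enough when the fixed point is unique. In general, however, the limit is still $Pv$, and Example 1 applies. Restarting the Halpern algorithm gives fast rates [13], but it moves the anchor on which the proof of strong convergence depends.

We therefore ask how fast an algorithm can be under (1) if it must converge strongly for every $T$. We consider algorithms of the form
$$z_n=v+\sum_{i<n}a_{n,i}(Tz_i-z_i),\qquad x_n=v+\sum_{i<n}b_{n,i}(Tz_i-z_i)\qquad(n\ge0).\tag{3}$$
As in (2), the evaluation point $z_n$ may differ from the iterate $x_n$, and $n$ counts all evaluations of $T$. Algorithm (2) with $x_{-1}=x_0=v$ has this form. The coefficients are *prescribed* if they depend on neither $T$ nor $v$. Such an algorithm computes no norms or inner products and performs no tests.

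We prove that a Mann-type scheme can be converted into a strongly convergent algorithm with prescribed coefficients, while keeping its uniform polynomial or exponential rates up to an arbitrarily slowly growing time factor. For instance, one algorithm converges strongly for every $T$ and has error $O(e^{-n/\log\log n})$ whenever a linear error bound holds on bounded sets. We know of no earlier algorithm with prescribed coefficients that always converges strongly and is faster than polynomial under every such bound.

The idea is as follows. A Halpern-type algorithm gradually weakens the pull of its anchor, and each weakening causes a slow drift. We show that weakening the anchor has nearly the same effect as running $T$ for longer between anchoring steps, uniformly in $T$. Under an error bound, running $T$ for longer changes almost nothing. We subtract the difference between the two operations as an extrapolation term. These terms are summable for every $T$, and under an error bound they cancel the drift. They also move the limit slightly off $C$, which we repair by repeating the construction.

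Section 2 collects the tools. Section 3 gives the algorithm and the conversion theorem. Section 4 treats error bounds and strict pseudo-contractions and gives two limiting examples. Section 5 concludes.

## 2 Preliminaries

From now on $X$ is uniformly smooth. This includes Hilbert spaces and $L^p$ for $1<p<\infty$. The normalized duality mapping $J$ is then single-valued, homogeneous and uniformly continuous on bounded sets. Fix a function $\omega$ with $\omega(\tau)\to0$ as $\tau\to0$ such that
$$\|Jx-Jy\|\le\omega(\tau)\quad\text{whenever }\|x\|,\|y\|\le1,\ \|x-y\|\le\tau.$$
In a Hilbert space we take $\omega(\tau)=\tau$. Closed balls are denoted by $B(p,r)$.

Call $W:X\to X$ *admissible* if it is nonexpansive and fixes every point of $C$. Compositions, convex combinations and pointwise limits of admissible mappings are admissible. An admissible $W$ maps every ball centered in $C$ into itself, and
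$$d(Wx)\le d(x),\qquad\|Wx-x\|\le2d(x).\tag{4}$$
Moreover, $F=I-W$ is accretive, that is, $\langle Fx-Fy,J(x-y)\rangle\ge0$.

An *averaging formula of cost $m$* is a fixed rule that computes a point from $x$ by finitely many convex combinations and at most $m$ applications of $T$. For every $T$ it defines an admissible mapping.

For an admissible $W$ and an integer $t\ge1$, consider the anchored iteration
$$u_0=x,\qquad u_{i+1}=\frac{x+tWu_i}{1+t},\tag{5}$$
and put
$$G_t^Wx=\lim_{i\to\infty}u_i,\qquad H_t^Wx=Wu_{t^2}.$$
By the contraction principle, $u=G_t^Wx$ exists and satisfies $u+t(u-Wu)=x$. Both $G_t^W$ and $H_t^W$ are admissible, and $H_t^W$ uses $t^2+1$ evaluations of $W$.

**Lemma 1** [14] *For every $x\in X$, the strong limit $Px=\lim_{t\to\infty}G_t^Tx$ exists and belongs to $C$. In a Hilbert space, $P$ is the metric projection onto $C$.*

In particular, $P$ is admissible. The next estimate follows the argument of Sabach and Shtern [17].

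**Lemma 2** *Let $E_Nx=u_N$, where $u_0=x$ and $u_{n+1}=\frac2{n+3}x+\frac{n+1}{n+3}Tu_n$. Then $E_N$ is an averaging formula of cost $N$, and*
$$\|E_Nx-TE_Nx\|\le 8d(x)/N\qquad(N\ge1).$$

*Proof* By (4), $\|x-Tu_n\|\le2d(x)$. Hence $\|u_1-u_0\|\le2d(x)/3$ and, for $n\geq1$,
$$\|u_{n+1}-u_n\|\le\frac{n+1}{n+3}\|u_n-u_{n-1}\|+\frac{4d(x)}{(n+2)(n+3)}.$$
Induction gives $\|u_{n+1}-u_n\|\le4d(x)/(n+3)$. We also have $\|u_{n+1}-Tu_n\|\le4d(x)/(n+3)$. Adding these two bounds proves the claim. □

**Lemma 3** *Let $W$ and $W'$ be admissible.*

1. *For every $x$, $\|H_t^Wx-G_t^Wx\|\le4d(x)/t$.*
2. *Suppose that $\|Wy-W'y\|\le\delta$ on a ball $\mathcal B$ centered in $C$. Then, for $x\in\mathcal B$,*
$$\|G_t^Wx-G_t^{W'}x\|\le t\delta,\qquad\|H_t^Wx-H_t^{W'}x\|\le2t\delta.$$

*Proof* Let $u=G_t^Wx$. By (4) and Bernoulli's inequality,
$$\|u_{t^2}-u\|\le(1+1/t)^{-t^2}\|x-u\|\le2d(x)/t.$$
Also $\|Wu-u\|=\|x-u\|/t\le2d(x)/t$, and part 1 follows.

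For part 2, the sequences $u_i$ and $u_i'$ generated by (5) with $W$ and $W'$ stay in $\mathcal B$. They satisfy
$$\|u_{i+1}-u_{i+1}'\|\le\frac t{1+t}\big(\|u_i-u_i'\|+\delta\big).$$
Thus $\|u_i-u_i'\|\le t\delta$ for all $i$, which gives both estimates. □

The last lemma uses a standard argument for Halpern-type methods (see [18]).

**Lemma 4** *Let $W_n$ be admissible, with $\|W_ny-TW_ny\|\to0$ uniformly on bounded sets, and let $t_n\to\infty$. Then $H_{t_n}^{W_n}x\to Px$ for every $x$.*

*Proof* Put $u_n=G_{t_n}^{W_n}x$ and $q=Px$. The sequence $\{u_n\}$ is bounded and $\|u_n-W_nu_n\|\le2d(x)/t_n$. Hence
$$\|u_n-Tu_n\|\le2\|u_n-W_nu_n\|+\|W_nu_n-TW_nu_n\|\to0.$$
Accretivity of $I-W_n$ at $u_n$ and $q$ gives
$$\|u_n-q\|^2\le\langle x-q,J(u_n-q)\rangle.\tag{6}$$
For $w_s=G_s^Tx$, accretivity of $I-T$ gives
$$\langle x-w_s,J(u_n-w_s)\rangle\le s\|u_n-Tu_n\|\,\|u_n-w_s\|.$$
For fixed $s$, the right side tends to zero as $n\to\infty$. As $s\to\infty$, the left side tends to the right side of (6) uniformly in $n$, by Lemma 1 and the uniform continuity of $J$. Therefore $u_n\to q$, and Lemma 3(1) finishes the proof. □

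## 3 Extrapolated Mann–Halpern algorithm for nonexpansive mappings

We begin with the estimate on which the algorithm rests. It is related to the resolvent consistency estimates used for nonlinear product formulas [15]. What matters here is that the bound is independent of both $W$ and $s$.

**Lemma 5** *Let $W$ be admissible, let $t\ge1$ and $s\ge t^2$ be integers, and put $\widetilde W=H_s^W\circ W$. Then, for every $x$,*
$$\big\|H_{t(s+1)}^Wx-H_t^{\widetilde W}x\big\|\le e(t)\,d(x),\qquad\text{where } e(t)=3\sqrt{\omega(1/t)}+\frac{12}t.$$

*Proof* Fix $p\in C$ and put $r=\|x-p\|$. We may assume $r>0$. Define
$$F=I-W,\quad V=G_s^W\circ W,\quad u=G_t^Vx,\quad u'=Vu,\quad w=G_{t(s+1)}^Wx.$$
The points $u,u',w$ lie in $B(p,r)$ and satisfy
$$x-u=t(u-u'),\qquad u'+sFu'=Wu,\qquad x-w=t(s+1)Fw.\tag{7}$$
The first equation gives $\|u-u'\|\le2r/t$. The second gives $(s+1)Fu'=Wu-Wu'$, so $t(s+1)\|Fu'\|\le2r$. The third gives $t(s+1)\|Fw\|\le2r$. Consequently,
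$$ts\|Fu'-Fw\|\le4r.\tag{8}$$

The second equation in (7) can also be written as $u-u'=Fu+sFu'$. Combining this with the other two equations yields
$$w-u=t(Fu-Fw)+ts(Fu'-Fw).$$
Pair this identity with $J(u-w)$ and use accretivity at the pairs $(u,w)$ and $(u',w)$. We obtain
$$\|u-w\|^2\le ts\,\langle Fu'-Fw,\ J(u'-w)-J(u-w)\rangle.$$
The two arguments of $J$ have norm at most $2r$ and differ by at most $2r/t$. By (8) and the homogeneity of $J$, it follows that $\|u-w\|^2\le8r^2\omega(1/t)$.

By Lemma 3(1), $\|\widetilde Wy-Vy\|\le4r/s$ on $B(p,r)$. Lemma 3 now shows that each of
$$\|G_t^{\widetilde W}x-u\|,\qquad\|H_t^{\widetilde W}x-G_t^{\widetilde W}x\|,\qquad\|H_{t(s+1)}^Wx-w\|$$
is at most $4r/t$. Add the four estimates and take the infimum over $p\in C$. □

A *base scheme* is a sequence $\{Q_m\}_{m\ge1}$ with the following properties:

- **(B1)** $Q_m$ is an averaging formula of cost $m$.
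- **(B2)** If $m\le m'$, then $Q_{m'}=V\circ Q_m$ for some averaging formula $V$.
- **(B3)** For every nonexpansive $T$ on $X$ with a fixed point, $\|Q_mx-TQ_mx\|\to0$ uniformly on bounded sets.

The Mann scheme $Q_m=\big(\frac12(I+T)\big)^m$ is an example. Indeed, on an invariant ball of diameter $D$ its residual is at most $2D/\sqrt{\pi m}$ [6].

Fix a base scheme, a tolerance $0<\varepsilon\le\frac12$, and positive integers $\mu_n=o(n)$, $n\geq1$. Choose the parameters as follows.

- **(C1)** Take positive integers $t_j,s_j$, for $j\ge1$, such that
$$s_j\ge t_j^2,\qquad t_{j+1}=t_j(s_j+1),\qquad e(t_j)\le2^{-j-1}\varepsilon.$$
Put $\Gamma_j=16(2j)^jt_{j+1}^2$.
- **(C2)** Put $\nu_i=\max\{\mu_n:n<2^{i+3}\}$. Take positive integers $i_1<i_2<\cdots$ such that $\Gamma_j^{j+1}\nu_i\le2^i$ for all $i\ge i_j$. Put $m_j=\Gamma_j^j\nu_{i_{j+1}}$.

These choices are possible because $e(t)\to0$ and $\nu_i=o(2^i)$. Define the extrapolation terms $\Delta_l$ by
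$$W_l=Q_{m_l},\qquad\widetilde W_l=H_{s_l}^{W_l}\circ W_l,\qquad\Delta_l=H_{t_{l+1}}^{W_l}-H_{t_l}^{\widetilde W_l}.$$

The algorithm works in rounds $i\ge i_1$. In round $i$, let $j$ be the index with $i_j\le i<i_{j+1}$, put $m=\Gamma_j^j\nu_i$, and compute
$$\begin{cases}y_0=v,\\[1mm] y_h=H_{t_j}^{Q_m}y_{h-1}-\displaystyle\sum_{l=h}^{j-1}\Delta_ly_{h-1},&h=1,\dots,j,\\[1mm] x_n=E_{2^i}\,y_j,&2^{i+2}\le n<2^{i+3}.\end{cases}\tag{9}$$
Empty sums are zero, and $x_n=v$ for $n<2^{i_1+2}$.

**Theorem 1** *Let $X$ be uniformly smooth, and assume (B1)–(B3), (C1) and (C2). Then (9) has the form (3), with coefficients determined by $\omega$, $\varepsilon$, $\{\mu_n\}$ and the base scheme. For every nonexpansive $T:X\to X$ with a fixed point and every $v\in X$, the following hold.*

**(a)** *The sequence $\{x_n\}$ converges strongly to a point $x^*\in C$, and $\|x^*-Pv\|\le\varepsilon\,d(v)$.*

**(b)** $\|x_n-Tx_n\|=o(1/n)$.

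**(c)** *Let $p\in C$ and $\mathcal B=B(p,2\|v-p\|)$. Suppose that*
$$d(Q_mx)\le\rho(m)\qquad(x\in\mathcal B,\ m\ge1),\tag{10}$$
*where $m^a\rho(m)$ is nonincreasing for some $a>0$. Then*
$$\|x_n-x^*\|\le\rho(\mu_n)\qquad(n\ge n_0),$$
*where $n_0$ depends only on $a$ and the parameters of the algorithm.*

*Proof* **Step 1: the number of evaluations.** The sequence $\{m_l\}$ increases to infinity. In round $i$ we have
$$m_l\le m\quad(l<j),\qquad m\le m_j.\tag{11}$$
The mapping $H_{t_{l+1}}^{W_l}$ uses at most $2t_{l+1}^2$ evaluations of $W_l$. So does $H_{t_l}^{\widetilde W_l}$, because $(t_l^2+1)(s_l^2+2)\le2t_{l+1}^2$. By (B1) and (11), computing $y_1,\dots,y_j$ therefore takes at most
$$4j^2t_j^2m\le\Gamma_jm=\Gamma_j^{j+1}\nu_i\le2^i$$
evaluations of $T$. The last line of (9) takes $2^i$ more. Thus all rounds up to round $i$ together use at most $2^{i+2}$ evaluations, and $x_n$ is available after $n$ of them.

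Every point computed is an affine combination, with fixed coefficients, of $v$ and earlier values of $T$. Listing the evaluation points in order gives (3) by induction.

**Step 2: construction of the limit.** Each $\Delta_l$ is 2-Lipschitz. By Lemma 5 and (C1),
$$\|\Delta_lx\|\le2^{-l-1}\varepsilon\,d(x).\tag{12}$$
We may therefore define
$$A_h=P-\sum_{l=h}^\infty\Delta_l\quad(h\ge1),\qquad B_h=H_{t_j}^{Q_m}-\sum_{l=h}^{j-1}\Delta_l\quad(1\le h\le j).$$
Here $B_h$ depends on the round, and $y_h=B_hy_{h-1}$. For every $q\in C$, (12) gives
$$\max\{\|A_hx-q\|,\|B_hx-q\|\}\le(1+2^{-h}\varepsilon)\|x-q\|,\qquad\prod_{h\ge1}(1+2^{-h}\varepsilon)<2.\tag{13}$$

Put $v_0=v$ and $v_h=A_hv_{h-1}$. Then
$$d(v_h)\le\|v_h-Pv_{h-1}\|\le2^{-h}\varepsilon\,d(v_{h-1}),$$
so $d(v_h)\to0$. By (13), $\|v_{h'}-v_h\|\le3\|v_h-q\|$ for all $h'>h$ and $q\in C$. Hence $\{v_h\}$ converges to some $x^*\in C$, and
$$\|v_h-x^*\|\le3d(v_h).\tag{14}$$
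Taking $q=Pv$ in (13), we also get
$$\|x^*-Pv\|\le2\|v_1-Pv\|\le\varepsilon\,d(v).$$

**Step 3: strong convergence.** As $i\to\infty$, both $j$ and $m$ tend to infinity. We claim that $y_h\to v_h$ for each fixed $h$. This is clear for $h=0$.

Suppose that $y_{h-1}\to v_{h-1}$. Lemma 4, (B3) and nonexpansiveness give
$$H_{t_j}^{Q_m}y_{h-1}\to Pv_{h-1}.$$
The continuity of each $\Delta_l$ and the summable bound (12) give
$$\sum_{l=h}^{j-1}\Delta_ly_{h-1}\to\sum_{l=h}^\infty\Delta_lv_{h-1}.$$
This proves the claim.

By (13), $\|y_j-x^*\|\le2\|y_h-x^*\|$ whenever $h\le j$. Hence, for every $h$,
$$\limsup_{i\to\infty}\|y_j-x^*\|\le2\|v_h-x^*\|.$$
Letting $h\to\infty$ shows that $y_j\to x^*$. Since $E_{2^i}$ is admissible,
$$\|x_n-x^*\|\le\|y_j-x^*\|,\tag{15}$$
which proves (a). Lemma 2 and $n<2^{i+3}$ give $n\|x_n-Tx_n\|\le64\,d(y_j)\to0$, which proves (b).

**Step 4: cancellation.** Assume (10) and fix a round. By Lemma 4, $H_{t_{l+1}}^{W_l}\to P$ pointwise as $l\to\infty$. Regrouping partial sums therefore gives, pointwise and for every $h\le j$,
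$$\begin{aligned}B_h-A_h&=H_{t_j}^{Q_m}-P+\sum_{l\ge j}\Delta_l\\&=\Big(H_{t_j}^{Q_m}-H_{t_j}^{\widetilde W_j}\Big)+\sum_{l\ge j}\Big(H_{t_{l+1}}^{W_l}-H_{t_{l+1}}^{\widetilde W_{l+1}}\Big).\end{aligned}\tag{16}$$
The two mappings in each bracket now have the same anchoring parameter.

By (B2) and (11), $\widetilde W_j$ consists of $Q_m$ followed by an admissible mapping. Likewise, $\widetilde W_{l+1}$ consists of $W_l$ followed by an admissible mapping. Thus (4) and (10) give, for $y\in\mathcal B$,
$$\|\widetilde W_jy-Q_my\|\le2\rho(m),\qquad\|\widetilde W_{l+1}y-W_ly\|\le2\rho(m_l).$$
Applying Lemma 3(2) to (16), we obtain
$$\|B_hx-A_hx\|\le\delta:=4t_j\rho(m)+4\sum_{l\ge j}t_{l+1}\rho(m_l)\qquad(x\in\mathcal B).\tag{17}$$

**Step 5: the rate.** All the points $v_h$ lie in $\mathcal B$, by (13). Since $B_h$ is $(2j-1)$-Lipschitz, (17) gives
$$\|y_h-v_h\|\le(2j-1)\|y_{h-1}-v_{h-1}\|+\delta.$$
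Hence $\|y_j-v_j\|\le(2j)^j\delta$.

Next, $B_jv_{j-1}=H_{t_j}^{Q_m}v_{j-1}$ belongs to $Q_m(\mathcal B)$. By (10) and (17), it follows that $d(v_j)\le\rho(m)+\delta\le2\delta$. Together with (14) and (15), this yields
$$\|x_n-x^*\|\le\big((2j)^j+6\big)\delta\le4(2j)^j\delta\le\Gamma_j\rho(m)+\sum_{l\ge j}\Gamma_l\rho(m_l).$$

By (C2), $m\ge\Gamma_j^j\mu_n$ and $m_l\ge\Gamma_l^l\mu_n$ for $l\ge j$. The monotonicity assumption on $\rho$ now gives
$$\|x_n-x^*\|\le2\rho(\mu_n)\sum_{l\ge j}\Gamma_l^{\,1-al}.$$
If $j\ge2/a$, the sum is at most $\sum_l\Gamma_l^{-1}\le1/16$. This proves (c) with $n_0=2^{i_{\lceil2/a\rceil}+2}$. □

## 4 Extrapolated Mann–Halpern algorithm under error bounds

We now choose a single base scheme that is fast under every bound of the form (1). It restarts the Halpern algorithm on a fixed schedule. Scheduled restarts are an established device (see [13, 16]). Theorem 1 supplies strong convergence when no error bound holds.

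**Theorem 2** *Let $X$ be uniformly smooth, let $0<\varepsilon\le\frac12$, and let $\mu_n=o(n)$ be positive integers. There is an algorithm (3) with prescribed coefficients that has the following properties for every nonexpansive $T:X\to X$ with a fixed point and every $v\in X$.*

1. *Conclusions (a) and (b) of Theorem 1 hold.*
2. *Suppose that $p\in C$, that $\|v-p\|\le R$, and that (1) holds on $\mathcal B=B(p,2\|v-p\|)$. Then, for all $n\ge n_1$,*
$$\|x_n-x^*\|\le\begin{cases}e^{-\mu_n},&\alpha=1,\\ \mu_n^{-\alpha/(1-\alpha)},&0<\alpha<1.\end{cases}$$
*The index $n_1$ depends only on $\kappa$, $\alpha$, $R$ and the algorithm.*

*Proof* For $i\ge0$, define $\Phi_i$ as follows. For $l=0,1,\dots,i$, in this order, apply $E_{2^l}$ exactly $\lceil2^{i-l}/(l+1)^2\rceil$ times. The cost of $\Phi_i$ is at most
$$\sum_{l=0}^i\Big(\frac{2^i}{(l+1)^2}+2^l\Big)\le2^{i+2}.$$
Put $Q_m=I$ for $m<8$, and
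$$Q_m=\Phi_i\circ\cdots\circ\Phi_0\qquad(2^{i+3}\le m<2^{i+4}).$$
Conditions (B1) and (B2) hold. Since $Q_m$ ends with $E_{2^i}$ and $2^i>m/16$, Lemma 2 gives (B3).

Apply Theorem 1 to this base scheme with $\mu_n'=\lceil\sqrt{n\mu_n}\rceil$ in place of $\mu_n$. Note that $\mu_n'=o(n)$ and $\mu_n'/\mu_n\to\infty$. This proves part 1.

For part 2, the ball $\mathcal B$ is invariant under all the mappings $E_N$. By (1) and Lemma 2,
$$d(E_Nx)\le\kappa\big(8d(x)/N\big)^\alpha\qquad(x\in\mathcal B).\tag{18}$$
Recall also that no $E_N$ increases $d$.

*Case $\alpha=1$.* Fix $l\ge0$ with $2^l\ge16\kappa$. By (18), each application of $E_{2^l}$ at least halves $d$. For $i\ge l$, the formula $\Phi_i$ contains at least $2^{i-l}/(l+1)^2$ such applications. Hence there are $M,c>0$, depending only on $\kappa$ and $R$, such that
$$d(Q_mx)\le Me^{-2cm}\le\frac{M}{cm}e^{-cm}=:\rho(m)\qquad(x\in\mathcal B,\ m\ge1).$$
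Theorem 1(c), with $a=1$, gives $\|x_n-x^*\|\le(M/c)e^{-c\mu_n'}$ for $n\ge n_0$. This is eventually at most $e^{-\mu_n}$.

*Case $\alpha<1$.* Put $a=\alpha/(1-\alpha)$, so that $(1+a)\alpha=a$. Choose $M\ge2R$ with $\kappa(2^{3+a}M)^\alpha\le M$.

Start $\Phi_i$ at any point of $\mathcal B$. Let $d_{-1}\le2R$ be the initial distance to $C$, and let $d_l$ be the distance after the applications of $E_{2^l}$. If $d_{l-1}\le M2^{-a(l-1)}$, then (18) gives
$$d_l\le\kappa(2^{3+a}M)^\alpha\,2^{-(1+a)\alpha l}\le M2^{-al}.$$
By induction, $d_i\le M2^{-ai}$. Thus (10) holds with $\rho(m)=M(16/m)^a$, including for $m<8$. Theorem 1(c) gives $\|x_n-x^*\|\le M(16/\mu_n')^a$ for $n\geq n_0$. This is eventually at most $\mu_n^{-a}$. □

**Corollary** *Fix $k\in[0,1)$, and let $\varepsilon$ and $\{\mu_n\}$ be as in Theorem 2. There is one choice of coefficients in (3) for which the conclusions of Theorem 2 hold, with $S$ in place of $T$, for every Hilbert space $\mathcal H$ and every $k$-strict pseudo-contractive $S:\mathcal H\to\mathcal H$ with a fixed point.*

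*Proof* The mapping $T=kI+(1-k)S$ is nonexpansive [5], and $T-I=(1-k)(S-I)$. So $S$ and $T$ have the same fixed points, and an error bound for $S$ gives one for $T$ with the same exponent. Apply Theorem 2 with $\omega(\tau)=\tau$, and multiply the coefficients by $1-k$. □

**Remark** The algorithm of Theorem 2 also competes with schemes tuned to a particular $T$. Suppose that averaging formulas $V_m$ of cost $m$ satisfy $d(V_mx)\le Mm^{-a}$ on $\mathcal B$, for some $a>0$. Induction on the number of evaluations gives $\|V_mx-x\|\le m\|x-Tx\|$, and hence
$$d(x)\le Mm^{-a}+m\|x-Tx\|.$$
For $x\notin C$, the choice $m=\lceil\|x-Tx\|^{-1/(1+a)}\rceil$ yields (1) on $\mathcal B$ with $\alpha=a/(1+a)$. Theorem 2 then gives the rate $\mu_n^{-a}$.

Two examples show the limits of Theorem 2. They apply to every sequence of the form (3), even if the coefficients are chosen adaptively. The first is in the spirit of Pang's lower bound [12] and shows that $\varepsilon$ cannot be zero.

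**Example 1** Write the points of $\ell^2$ as $x=(\xi_0,\xi_1,\dots)$. For $i\ge1$, let $\sigma_i$ replace the pair $(\xi_0,\xi_i)$ by $(\min\{\xi_0,\xi_i\},\max\{\xi_0,\xi_i\})$. Each $\sigma_i$ is nonexpansive and fixes $0$. The points $\sigma_N\cdots\sigma_1x$ converge coordinatewise to the point $Tx$ given by
$$(Tx)_0=\inf_{i\ge0}\xi_i,\qquad(Tx)_i=\max\{\xi_i,\min\{\xi_0,\dots,\xi_{i-1}\}\}\quad(i\geq1).$$
By Fatou's lemma, $T$ is a nonexpansive self-mapping of $\ell^2$. It is a retraction onto $C=\{x:\xi_0\le\xi_i\text{ for all }i\}$. Hence (1) holds everywhere with $\kappa=\alpha=1$.

Take $v=(1,0,0,\dots)$. Every point of $C$ has $\xi_0\le0$, so $Pv=0$. If $x$ is supported in $\{0,\dots,n\}$, then $Tx$ is a rearrangement of $x$ supported in $\{0,\dots,n+1\}$. By induction, $z_n$ and $x_n$ in (3) are supported in $\{0,\dots,n\}$ and have coordinate sum $1$. The Cauchy–Schwarz inequality gives
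$$\|x_n-Pv\|\ge\frac1{\sqrt{n+1}}\qquad\text{for all }n.$$
This applies to (2), started at $v$, for all choices of its parameters. On the same problem, the algorithm of Theorem 2 converges at the rate $e^{-\mu_n}$ to a fixed point of norm at most $\varepsilon$.

The second example is the usual shift construction. It shows that the exponent in Theorem 2 cannot be increased.

**Example 2** Let $U$ be the right shift on $\ell^2$. For $0<\beta<1$ and $r>0$, put
$$q=r\sqrt{1-\beta^2}\,(1,\beta,\beta^2,\dots),\qquad Tx=q+\beta U(x-q),\qquad v=0.$$
Then $C=\{q\}$, $\|q\|=r$ and $\|x-Tx\|\ge(1-\beta)d(x)$. The vector $q-\beta Uq$ is supported in the first coordinate. Hence $x_n$ is supported in the first $n$ coordinates, and
$$\|x_n-q\|\ge r\beta^n.$$
Thus a linear error bound cannot guarantee more than linear convergence.

Now fix $\alpha<1$ and $n\ge2$, and choose $\beta=1-1/n$ and $r=n^{-\alpha/(1-\alpha)}$. On $B(q,2r)$ we have
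$$d(x)\le(2r)^{1-\alpha}\big(n\|x-Tx\|\big)^\alpha\le2\|x-Tx\|^\alpha.$$
So the hypotheses of Theorem 2 hold with $\kappa=2$ and $R=1$, while $\|x_n-q\|\ge\frac14n^{-\alpha/(1-\alpha)}$.

## 5 Conclusions

In a uniformly smooth Banach space, an algorithm with prescribed coefficients can converge strongly for every nonexpansive self-mapping that has a fixed point, and still be almost as fast as restarted methods under error bounds. Any subexponential rate chosen in advance is attainable under a linear error bound. Under Hölder error bounds the same algorithm attains the order $n^{-\alpha/(1-\alpha)}$, which is optimal in $\ell^2$ for algorithms of the form (3), up to a factor that can be made to grow arbitrarily slowly. By Example 1, these rates require the limit to be allowed to differ from the nearest fixed point, although by an arbitrarily small relative amount.

The results are asymptotic. The constants in (C1) and (C2) are very large, and we make no claim of practical efficiency. Convergence is proved for the iterates $x_n$, and not for the evaluation points $z_n$. We have not decided whether $\mu_n$ can be taken proportional to $n$ in the model (3), or whether the negative weights in (9) can be avoided.

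## References

1. Barros, P., Guigues, V., Behling, R., Santos, L.-R.: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)
2. Bauschke, H.H., Combettes, P.L.: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248–264 (2001)
3. Bauschke, H.H., Noll, D., Phan, H.M.: Linear and strong convergence of algorithms involving averaged nonexpansive operators. J. Math. Anal. Appl. **421**, 1–20 (2015)
4. Borwein, J.M., Li, G., Tam, M.K.: Convergence rate analysis for averaged fixed point iterations in common fixed point problems. SIAM J. Optim. **27**, 1–33 (2017)
5. Browder, F.E., Petryshyn, W.V.: Construction of fixed points of nonlinear mappings in Hilbert space. J. Math. Anal. Appl. **20**, 197–228 (1967)
6. Cominetti, R., Soto, J.A., Vaisman, J.: On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. Isr. J. Math. **199**, 757–772 (2014)
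7. Dong, Q.L., Cho, Y.J., Rassias, T.M.: General inertial Mann algorithms and their convergence analysis for nonexpansive mappings. In: Applications of Nonlinear Analysis, pp. 175–191. Springer, Cham (2018)
8. Gebregiorgis, S., Kumam, P.: Convergence results on the general inertial Mann–Halpern and general inertial Mann algorithms. Fixed Point Theory Algorithms Sci. Eng. **2023**, 18 (2023)
9. Genel, A., Lindenstrauss, J.: An example concerning fixed points. Isr. J. Math. **22**, 81–86 (1975)
10. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
11. Mann, W.R.: Mean value methods in iteration. Proc. Am. Math. Soc. **4**, 506–510 (1953)
12. Pang, C.H.J.: First order constrained optimization algorithms with feasibility updates. arXiv:1506.08247 (2015)
13. Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. In: Proceedings of the 39th International Conference on Machine Learning, PMLR **162** (2022)
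14. Reich, S.: Strong convergence theorems for resolvents of accretive operators in Banach spaces. J. Math. Anal. Appl. **75**, 287–292 (1980)
15. Reich, S.: Product formulas, nonlinear semigroups, and accretive operators. J. Funct. Anal. **36**, 147–168 (1980)
16. Roulet, V., d'Aspremont, A.: Sharpness, restart, and acceleration. SIAM J. Optim. **30**, 262–289 (2020)
17. Sabach, S., Shtern, S.: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640–660 (2017)
18. Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
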